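# Compound Multiple Access Channel with Common Message and Intersymbol Interference: ε-Capacity for Arbitrary Families of Bounded Energy

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine the ε-capacity region of the Gaussian compound multiple access channel with common message (MACC) and intersymbol interference (ISI), for finitely many senders and antennas and an arbitrary family of receivers. Each receiver has its own tolerated average error probability, less than one. The noise-whitened impulse responses must have uniformly bounded energy, but the family may be noncompact and its memory unbounded. Power is limited per codeword, and each receiver knows its channel and observes the whole response to one codeword. A rate tuple is achievable exactly when some random choice of input spectra supports it at every receiver with the required probability. On subfamilies with subexponential covering numbers, the receivers need not know their channels. For two senders, two receivers and vanishing error, the result corrects a region of Monemizadeh *et al.*, which omits a relative phase. It also gives the region of the scalar strong interference channel with common message and ISI at every pair of error levels below one.

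## I. INTRODUCTION

A signal that travels along several paths arrives as a sum of delayed copies, and the resulting ISI differs from one receiver to another. For a fixed Gaussian channel, Hirt and Massey [2] found the capacity by passing to a circular model, and Cheng and Verdú [3] treated two senders. Monemizadeh *et al.* [1] combined the circular model with the memoryless result of [4] to state a capacity region for the compound MACC. Their theorem concerns two single-antenna senders, two receivers, finite memory and vanishing error.

Two obstacles stand in the way of a general theorem. First, the circular approximation is not uniform over infinite families: the filter with taps $1$ and $-1$ at delays $0$ and $n$ becomes zero in the circular model of length $n$. Root and Varaiya [5] obtained a spectral formula for one sender and conditionally compact classes of filters. Arbitrary families are covered by a weak converse and coding theorem for the discrete memoryless MACC [6], and by a multi-letter formula for one sender [7].

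Second, compound channels have no strong converse under average error. Ahlswede and Wolfowitz [8] analyzed this for one sender and finitely many discrete memoryless channels, by mixing subcodes aimed at different receivers. For the memoryless Gaussian MAC, Fong and Tan [9] proved the strong converse, and Han and Yagi [10] found the ε-capacity region when the error is averaged over a fading state. In those two models one input is best for all channels. With ISI this is no longer so.

This paper overcomes both obstacles for families of bounded energy. Theorem 1 gives the region for every assignment of error levels, with or without a common message. We know of no earlier spectral formula for general noncompact families, even with one sender and vanishing error. Theorem 2 dispenses with channel knowledge under a covering condition, which allows memory $e^{o(n)}$ for filters bounded in $\ell^1$.

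The converse extracts from a sequence of codes a random tuple of spectra that does not depend on the receiver. It builds on the splitting of a codebook into diffuse and exceptional subspaces, due to Tan [11] and used by Han and Yagi [12]. The direct part replaces the circular model by Szegő's one-sided inequality, which holds for all filters at every length. It combines the subcode mixing of [8], the mixture test of [13], and a deletion argument in the spirit of [14] and [15]. Section II gives the model and Section III the results. Sections IV and V prove the two theorems.

## II. DEFINITIONS AND CHANNEL MODEL

Logarithms are natural, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. We write $\|\cdot\|$ for the Euclidean, Frobenius and $\ell^2$ norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\dagger$ for the conjugate transpose. A filter $h$ has transfer function $H(\omega)=\sum_t h_te^{-i\omega t}$, and similarly for other letters. Put
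$$L(B)=\tfrac12\log\det(I+B^\dagger B).$$

There are $K$ senders with $a$ antennas in total, and $E_k$ is the coordinate projection onto the antennas of sender $k$. The joint input $x\in\mathbb R^{an}$ occupies times $1,\dots,n$ and is zero at other times. Every codeword obeys
$$\|E_kx\|^2\le nP_k,\qquad k=1,\dots,K,\tag{1}$$
where $P_k>0$. Let $P=\sum_kP_k$.

A receiver is specified by a square-summable sequence $h=(h_t)_{t\in\mathbb Z}$ of real $r\times a$ matrices. It observes
$$y_t=\sum_s h_{t-s}x_s+z_t,\qquad t\in\mathbb Z,\tag{2}$$
where the $z_t$ are independent standard Gaussian vectors. The receivers form a nonempty family $\mathcal H$, and we assume throughout that
$$\kappa=\sup_{h\in\mathcal H}\|h\|<\infty.\tag{3}$$

Colored noise whose spectrum $N$ is bounded and bounded away from zero is included by replacing $H$ with $N^{-1/2}H$. Thus the channel of [1], with noise spectra free of zeros, is the case $K=a=2$, $r=1$, $|\mathcal H|=2$. Rates are counted per transmitted symbol. Interference between consecutive codewords is not part of the model.

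The map $A_h:x\mapsto h*x$ has $\|A_h\|=\sqrt n\,\|h\|$. By projection and polar decomposition, (2) is equivalent to observing $\Gamma_hx+z\in\mathbb R^{an}$, where $\Gamma_h=(A_h^\dagger A_h)^{1/2}$.

A code has independent uniform messages $W_0,\dots,W_K$ of sizes $M_0,\dots,M_K$. The signal $E_kx$ is a function of $(W_0,W_k)$. Receiver $h$ estimates all messages with its own, possibly randomized, decoder, whose average error probability is $e_n(h)$. Given $\varepsilon:\mathcal H\to[0,1)$, the region $\mathcal C(\mathcal H,\varepsilon)$ consists of all $R=(R_0,\dots,R_K)\ge0$ for which some sequence of codes satisfies
$$\liminf_n\tfrac1n\log M_k\ge R_k\ \ \text{for all }k,\qquad \limsup_n\,\sup_{h\in\mathcal H}\,[e_n(h)-\varepsilon(h)]\le0.\tag{4}$$
Requiring also $M_0=1$ defines $\mathcal C^\circ(\mathcal H,\varepsilon)$. Both regions are closed, by a diagonal argument.

Let $\mathcal S$ be the set of tuples $S=(S_0,\dots,S_K)$ of integrable, positive semidefinite $a\times a$ functions with $S_k(-\omega)=\overline{S_k(\omega)}$ and
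$$S_k=E_kS_kE_k,\qquad\langle\operatorname{tr}E_k(S_0+S_k)\rangle\le P_k\qquad(k\ge1).\tag{5}$$
It is separable under the metric $d(S,S')^2=\sum_k\langle\|S_k^{1/2}-S_k'^{1/2}\|^2\rangle$.

Let $\mathcal T$ consist of the nonempty subsets of $\{1,\dots,K\}$ and the *full set* $\{0,\dots,K\}$. Write $R_T=\sum_{k\in T}R_k$ and $S_T=\sum_{k\in T}S_k$, and define
$$I(h,S_T)=\tfrac12\langle\log\det(I+HS_TH^\dagger)\rangle,$$
$$\mathcal R(h,S)=\{R\ge0:\ R_T\le I(h,S_T)\text{ for all }T\in\mathcal T\}.$$
These are spectral versions of the usual constraints for a vector Gaussian MACC; see [16]. When $R$ is fixed, we put $\mathcal G_h=\{S\in\mathcal S:R\in\mathcal R(h,S)\}$. This set is closed by Lemma 1 below.

## III. MAIN RESULTS

### A. ε-Capacity Region of the Gaussian Compound MACC with ISI

***Theorem 1:*** Let $\mathcal H$ satisfy (3), and let $\varepsilon:\mathcal H\to[0,1)$ be arbitrary.

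(a) $R\in\mathcal C(\mathcal H,\varepsilon)$ if and only if some Borel probability measure $\pi$ on $\mathcal S$ satisfies
$$\pi\{S:R\in\mathcal R(h,S)\}\ge1-\varepsilon(h)\qquad\text{for every }h\in\mathcal H.\tag{6}$$

(b) $R\in\mathcal C^\circ(\mathcal H,\varepsilon)$ if and only if $R_0=0$ and (6) holds for some $\pi$ under which $S_0=0$ and $S_1,\dots,S_K$ are independent.

In both parts, the condition remains necessary if the error requirement is weakened to $\limsup_n e_n(h)\le\varepsilon(h)$ for each fixed $h$.

The proof is given in Section IV.

***Corollary 1:*** Assume (3).

(a) With vanishing error,
$$\mathcal C(\mathcal H,0)=\bigcup_{S\in\mathcal S}\ \bigcap_{h\in\mathcal H}\mathcal R(h,S).\tag{7}$$
This also holds if (1) is imposed only on average over the messages.

(b) Under (1), if $\mathcal H$ is countable and $\sum_h\varepsilon(h)<1$, then $\mathcal C(\mathcal H,\varepsilon)=\mathcal C(\mathcal H,0)$.

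(c) Under (1), for two receivers $h^1,h^2$ with $\varepsilon_1+\varepsilon_2\ge1$, the region is $\mathcal C_1\cap\mathcal C_2$, where $\mathcal C_q=\mathcal C(\{h^q\},0)$.

*Proof:* In (a), the support of $\pi$ is nonempty and lies in every closed set $\mathcal G_h$. Average power is treated at the end of Section IV-B. Part (b) is the union bound. In (c), condition (6) forces both sets $\mathcal G_{h^q}$ to be nonempty. Conversely, place mass $1-\varepsilon_1$ on a point of the first and mass $\varepsilon_1$ on a point of the second. ∎

*Comparison with [1].* For two single-antenna senders, $S_0$ may be taken to have rank at most one, since its Schur complement can be moved into $S_2$. Then (7) becomes the region (13)–(14) of [1] with one change. The cross term in the total-rate bound at receiver $q$ must be
$$2\sqrt{\alpha_1\alpha_2P_1P_2}\ \operatorname{Re}\{e^{i\theta}H_{1q}\overline{H_{2q}}\},$$
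where all quantities depend on $\omega$, and the union must also run over the phase $\theta(\omega)$.

The phase cannot be dropped. Take $H_{1q}=1$, $H_{2q}=-1$ and unit noise at both receivers. The region of [1] gives $R_0\le\frac12\log(1+P_1+P_2)$, whereas signals of opposite sign achieve $\frac12\log(1+(\sqrt{P_1}+\sqrt{P_2})^2)$.

*Example 1 (a common message of rate zero helps).* Take two single-antenna senders of unit power. One receiver hears both through the ideal filter on $|\omega|<\pi/2$, and the other through the complementary filter. Let $R=(0,\frac18\log5,\frac18\log5)$. A receiver can support $R$, but only if both senders put all their power in its band. For a common error level $\varepsilon$, it follows that $R\in\mathcal C$ exactly when $\varepsilon\ge1/2$. Independent choices require $p_1p_2\ge1-\varepsilon$ and $(1-p_1)(1-p_2)\ge1-\varepsilon$ for some probabilities $p_1,p_2$. Hence $R\in\mathcal C^\circ$ exactly when $\varepsilon\ge3/4$.

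*Example 2 (arbitrary relative delay).* Let $H^d=(H_1,e^{-i\omega d}H_2)$ for $d\in\mathbb Z$, with scalar $H_1,H_2\in L^2$. For every constant $\varepsilon<1$, the region is the union of $\mathcal R(h^0,S)$ over tuples with $S_0=0$.

Indeed, (6) implies that some $S$ lies in infinitely many $\mathcal G_{h^d}$. Its total-rate bound is $\frac12\langle\log(u+2\operatorname{Re}(e^{i\omega d}v))\rangle$, where $u$ collects the noise and the diagonal terms, and $|v|\le u$. By $\log(u+w)\le\log u+w/u$ and the Riemann–Lebesgue lemma, the upper limit as $|d|\to\infty$ is at most $\frac12\langle\log u\rangle$. So all common power can be made private, after which no bound depends on $d$. A related loss of coherent gain, with a weak converse, appears in [17].

### B. Receivers That Do Not Know Their Channels

***Theorem 2:*** Assume (3). Let $\mathcal H_n\subseteq\mathcal H$ be such that, for each $\eta>0$, $\mathcal H_n$ is covered by $e^{o(n)}$ balls of $\ell^2$ radius $\eta$. Every rate tuple in $\mathcal C(\mathcal H,\varepsilon)$ is achieved by codes with a single decoder, independent of $h$, satisfying
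$$\limsup_n\,\sup_{h\in\mathcal H_n}[e_n(h)-\varepsilon(h)]\le0.$$
The same holds for $\mathcal C^\circ(\mathcal H,\varepsilon)$ with $M_0=1$.

The proof is given in Section V. Suppose that the filters in $\mathcal H_n$ are supported on $|t|\le D_n$. The covering condition then holds in either of two cases.

1. $D_n=o(n)$. This follows from the volume bound for a Euclidean ball.
2. $D_n=e^{o(n)}$ and $\sum_t\|h_t\|^p\le\kappa'$ for fixed $0<p<2$ and $\kappa'$. The taps of norm at most $\tau$ have total energy at most $\kappa'\tau^{2-p}$, and there are at most $\kappa'\tau^{-p}$ other taps. So a number of balls polynomial in $D_n$ suffices.

Subexponential nets in universal decoding go back to Feder and Lapidoth [18]. That work and the recent [19] treat one sender with fixed or slowly growing memory, against the stricter benchmark of maximum-likelihood performance.

The bound $e^{o(n)}$ cannot be replaced by $e^{\alpha n}$ for any $\alpha>0$, for a reason familiar from strong asynchronism [20]. Take one scalar sender and one tap of gain $g$, with $0<g^2P<\alpha$. Let its delay range over $n,2n,\dots,Dn$, where $D=\lfloor e^{\alpha n}\rfloor$. For every codeword, the output law averaged over the delay has $\chi^2$-divergence at most $e^{ng^2P}/D\to0$ from pure noise. A single decoder therefore achieves no positive rate, while informed receivers achieve $\frac12\log(1+g^2P)$.

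### C. ε-Capacity Region of the Strong Interference Channel with Common Message and ISI

Let $K=a=2$ and $r=1$, and let $H_{kq}\in L^2$ be the whitened link from sender $k$ to receiver $q$. Receiver $q$ now needs only $(W_0,W_q)$, with asymptotic average error at most $\varepsilon_q<1$. The power constraint is (1).

***Corollary 2:*** (a) If $|H_{12}|\ge|H_{11}|$ and $|H_{21}|\ge|H_{22}|$ almost everywhere, and $\varepsilon_1+\varepsilon_2<1$, the region is (7) for these two receivers.

(b) If $\varepsilon_1+\varepsilon_2\ge1$, then for any interference strength the region is
$$\{R:\ (R_0,R_1,0)\in\mathcal C_1,\ (R_0,0,R_2)\in\mathcal C_2\}.$$

Without ISI or a common message, part (a) is due to Fong and Tan [9]. Part (b) relies on the common message.

*Proof:* (a) Achievability follows from Corollary 1. For the converse, let $t_q(w)$ be the success probability of receiver $q$ given the message tuple $w$. For some $\eta>0$ and all large $n$, we have $\mathbb E[t_1+t_2]\ge1+2\eta$. Hence $\Pr\{t_1+t_2\ge1+\eta\}\ge\eta$.

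Let receiver 1 decode its own messages and subtract the signal of sender 1. It filters the remainder by $H_{22}/H_{21}$, with $0/0=0$, and adds independent Gaussian noise of spectrum $1-|H_{22}/H_{21}|^2$. It then adds the signal of sender 1 filtered by $H_{12}$ and runs decoder 2. With the true signal of sender 1, this procedure reproduces the output law of receiver 2. So receiver 1 recovers all of $w$ with probability at least $t_1(w)+t_2(w)-1$. The same holds for receiver 2. Proposition 1 below gives $\mathcal G_{h^1}\cap\mathcal G_{h^2}\ne\emptyset$.

(b) For the converse, fix the value of $W_2$ most favorable to receiver 1 and apply Theorem 1 to that receiver alone. Argue symmetrically for receiver 2.

For achievability, take a vanishing-error code carrying $(W_0,W_q)$ to receiver $q$, for each $q$, with $M_0\to\infty$ as in Section IV-C. Discard their worst common messages until the two common message sets have asymptotic size ratio $(1-\varepsilon_1):\varepsilon_1$. Use the disjoint union of these sets as the new common message set, each part with its own code. The success probabilities are asymptotically at least $1-\varepsilon_1$ and $\varepsilon_1\ge1-\varepsilon_2$. ∎

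## IV. PROOF OF THEOREM 1

### A. Four Lemmas

***Lemma 1:*** For matrices of compatible sizes,
$$|L(AB)-L(A'B')|\le\|A-A'\|\,\|B\|+\|A'\|\,\|B-B'\|.$$
Consequently $|I(h,S_T)-I(h,S'_T)|\le\|h\|\,d(S,S')$.

*Proof:* The function $\frac12\log(1+\sigma^2)$ is 1-Lipschitz. By Mirsky's inequality [21], the $\ell^1$ distance between two ordered lists of singular values is at most the trace norm of the difference of the matrices. The trace norm of $UV$ is at most $\|U\|\|V\|$. This proves the first claim. For the second, take $A=A'=H$ and the block row $B=[S_k^{1/2}]_{k\in T}$, and integrate using the Cauchy–Schwarz inequality. ∎

***Lemma 2 (Szegő's inequality):*** If $A$ is convolution by a square-summable matrix filter $g$, acting on inputs of length $m$, then $L(A)\ge m\langle L(G)\rangle$.

*Proof:* Put $\Phi=I+G^\dagger G$. Let $v_j$ be an orthonormal eigenbasis of $I+A^\dagger A$, with eigenvalues $\lambda_j$ and Fourier transforms $\hat v_j$. Then $\lambda_j=\langle\hat v_j^\dagger\Phi\hat v_j\rangle$ and $\langle\hat v_j^\dagger\hat v_j\rangle=1$. Jensen's inequality gives $\log\lambda_j\ge\langle\hat v_j^\dagger(\log\Phi)\hat v_j\rangle$. Sum over $j$ and use $\sum_j\hat v_j\hat v_j^\dagger=mI$. ∎

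Let $\mathcal M$ be the set of positive semidefinite $a\times a$ matrix measures on the circle with total trace at most $9P$. It is convex, and compact and metrizable in the weak topology. Densities are taken with respect to $d\omega/2\pi$. For $v\in\mathbb R^{an}$, let $\nu[v]$ be the measure with density $\hat v\hat v^\dagger/n$. Its total trace is $\|v\|^2/n$.

We write $\varphi_s$ for the Fejér kernel. For $\mu\in\mathcal M$, the functions $\varphi_s*\mu$ converge almost everywhere to the density of the absolutely continuous part of $\mu$ [22, Ch. III].

***Lemma 3:*** Fix $h\in\ell^2$, $\delta>0$ and $\mu\in\mathcal M$. Let $\Psi$ be the density of the absolutely continuous part of $\mu$. There is an open convex neighborhood $U$ of $\mu$ in $\mathcal M$ such that, for all large $n$, every random $v\in\mathbb R^{an}$ with $\mathbb E\nu[v]\in U$ satisfies
$$L(A_hC^{1/2})\le n\,[I(h,\Psi)+\delta],\qquad C=\mathbb E\,vv^\dagger.$$

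*Proof:* By Lemma 1, replacing $h$ with $g$ changes each of $L(A_hC^{1/2})/n$ and $I(h,\Psi)$ by at most $3\sqrt P\|h-g\|$. We may therefore assume that $h$ has $m+1$ consecutive taps.

Let $\Psi'$ be the density of $\mathbb E\nu[v]$. Express the covariance $I+A_hCA_h^\dagger$ of the $n+m$ affected outputs in the Fourier basis with frequencies $\theta+2\pi j/(n+m)$. Its diagonal blocks are the values of $I+\frac n{n+m}H\Psi'H^\dagger$ at those frequencies. Fischer's inequality [21] bounds the determinant by the product of the block determinants. Taking logarithms and averaging over $\theta$ gives
$$L(A_hC^{1/2})\le(n+m)I(h,\Psi')\le nI(h,\Psi')+3m\sqrt P\|h\|.\tag{8}$$

Lemma 1 also gives
$$I(h,\Psi')\le I(h,\Psi'(\cdot-\theta))+3\sqrt P\,\langle\|H(\cdot+\theta)-H\|^2\rangle^{1/2}.$$
Average against $\varphi_s(\theta)$ and use concavity to obtain
$$I(h,\Psi')\le I(h,\varphi_s*\Psi')+\delta_s,\tag{9}$$
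where $\delta_s\to0$ independently of $\Psi'$.

The integrands of $I(h,\varphi_s*\mu)$ are at most $\|H\|(\operatorname{tr}\varphi_s*\mu)^{1/2}$. They are thus bounded in $L^2$, and they converge almost everywhere. Hence $I(h,\varphi_s*\mu)\to I(h,\Psi)$. Fix $s$ with $I(h,\varphi_s*\mu)+\delta_s<I(h,\Psi)+\delta/2$. The left side depends continuously on finitely many Fourier coefficients of $\mu$, so this bound persists on an open convex neighborhood. Now (8) and (9) prove the claim. ∎

The last lemma is a covariance form of the classical Wolfowitz converse.

***Lemma 4:*** Suppose that each $w$ in a finite set $\mathcal B$ is sent as $v(w)\in\mathbb R^{an}$ and decoded by receiver $h$ with probability at least $\eta$. If $C$ is the average of $v(w)v(w)^\dagger$, then
$$\log|\mathcal B|\le L(A_hC^{1/2})+O(\sqrt n),$$
where the constant depends only on $a$ and $\eta$.

*Proof:* Use the equivalent channel $\Gamma=\Gamma_h$ in dimension $d=an$. Put $\Sigma=I+\Gamma C\Gamma$ and $Q=\mathcal N(0,\Sigma)$. The numbers $b(w)=v(w)^\dagger\Gamma\Sigma^{-1}\Gamma v(w)$ have average $\tau=\operatorname{tr}(I-\Sigma^{-1})\le d$. By Markov's inequality, at least a fraction $1/(d+1)$ of the messages have $b(w)\le\tau+1$.

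Under such a message, the log-likelihood ratio against $Q$ has mean $\frac12\log\det\Sigma+\frac12(b(w)-\tau)$ and variance at most $b(w)+d/2\le3d$. It therefore exceeds
$$t=\tfrac12\log\det\Sigma+\tfrac12+\sqrt{6d/\eta}$$
with probability at most $\eta/2$. Consequently, under $Q$ the decoder outputs $w$ with probability at least $\eta e^{-t}/2$. Summing over these messages gives $|\mathcal B|\le2(d+1)e^t/\eta$. ∎

### B. Converse

***Proposition 1:*** Consider encoders satisfying (1) and the rate condition in (4). There are a subsequence of block lengths and a probability measure $\pi$ on $\mathcal S$ with the following property. For any finite set $\mathcal F$ of $\ell^2$ receivers, any decoders and any $\eta>0$,
$$\limsup_n\Pr\{s_h(W)\ge\eta\text{ for all }h\in\mathcal F\}\le\pi\Big(\bigcap_{h\in\mathcal F}\mathcal G_h\Big)\tag{10}$$
along the subsequence. Here $s_h(w)$ is the probability that $h$ decodes the tuple $w$ correctly. If $M_0=1$, then $\pi$ can be chosen with $S_0=0$ and $S_1,\dots,S_K$ independent.

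Since $1-e_n(h)\le\eta+\Pr\{s_h(W)\ge\eta\}$, taking $\mathcal F=\{h\}$ and letting $\eta\to0$ proves necessity in both parts of Theorem 1.

*Proof. Step 1: splitting the codewords.* Condition on $W_0=w_0$. All estimates in this step are uniform in $w_0$. The signals $X_k=E_kx(W)$ are independent, and their second moment matrices $C_k$ have total trace at most $nP$.

Put $J=\lfloor\sqrt{\log n}\rfloor$ and $\theta_j=\sqrt n(\log n)^j$ for $0\le j\le J$, so that $\theta_J=o(n)$. For some $j<J$, the eigenvalues of $C_1,\dots,C_K$ in $(\theta_j,\theta_{j+1}]$ have total at most $nP/J$.

Let $\mathcal V_k$ be the span of the eigenvectors of $C_k$ with eigenvalue above $\theta_{j+1}$. These spaces lie in the coordinates of their respective senders, and their total dimension is at most $nP/\theta_{j+1}\le P\sqrt n$. Let $X_k^+$ be the projection of $X_k$ onto $\mathcal V_k$. Let $X_k^-$ be its projection onto the eigenvectors with eigenvalue at most $\theta_j$.

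Round $X_k^+$ to a point $\tilde X_k$ of a minimal 1-net in the ball of radius $\sqrt{nP_k}$ of $\mathcal V_k$. Set
$$V_0=\sum_{k\ge1}\tilde X_k,\qquad V_k=X_k-\tilde X_k\quad(k\ge1),\qquad V_T=\sum_{k\in T}V_k.$$
Then $x=V_0+\dots+V_K$ and $\|V_T\|^2\le9nP$. For $k\ge1$, $V_k$ depends only on $(W_0,W_k)$. Given $w_0$, the vector $V_0$ takes at most $(1+2\sqrt{nP})^{P\sqrt n}=e^{o(n)}$ values.

We claim that, uniformly over deterministic matrices with $\|\Theta\|_{\rm op}\le1$,
$$\mathbb E|V_k^\dagger\Theta V_l|=o(n)\qquad(0\le k,l\le K,\ k\ne l).\tag{11}$$
Put $X^+=\sum_kX_k^+$. We have $\|V_0-X^+\|^2\le K$ and $\mathbb E\|V_k-X_k^-\|^2\le2nP/J+2$. By the Cauchy–Schwarz inequality, it suffices to prove (11) with $X^+$ and $X_k^-$ in place of $V_0$ and $V_k$.

For distinct $k,l\ge1$, independence gives
$$\mathbb E|(X_k^-)^\dagger\Theta X_l^-|^2\le\theta_jnP=o(n^2).$$
If $\Pi$ projects onto $\bigoplus_k\mathcal V_k$, then
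$$\mathbb E|(X^+)^\dagger\Theta X_l^-|^2\le nP\,\mathbb E\|\Pi\Theta X_l^-\|^2\le nP\,\theta_j\operatorname{rank}\Pi\le\frac{n^2P^2}{\log n}.$$
This proves (11).

*Step 2: the limiting spectra.* Remove the conditioning. The random tuple $(\nu[V_T])_T$, indexed by all nonempty $T\subseteq\{0,\dots,K\}$, lies in a compact product of copies of $\mathcal M$. Along a subsequence its law converges to some $\Lambda$.

Each entry of each Fourier coefficient of $\nu[V_T]-\sum_{k\in T}\nu[V_k]$ is a finite sum of terms $V_k^\dagger\Theta V_l/n$ with $k\ne l$. Here $\Theta$ is a time shift combined with a choice of antennas. By (11), $\Lambda$-almost every tuple satisfies $\nu_T=\sum_{k\in T}\nu_{\{k\}}$.

Conjugate symmetry, the identities $\nu_{\{k\}}=E_k\nu_{\{k\}}E_k$ for $k\ge1$, and the power bounds on $\nu_{\{0,\dots,K\}}$ are closed conditions. They too hold almost surely. Hence the densities $S_k$ of the absolutely continuous parts of the $\nu_{\{k\}}$ form a point $S(\nu)\in\mathcal S$. The formula $S_k=\lim_s\varphi_s*\nu_{\{k\}}$ is jointly measurable in $(\nu,\omega)$, so $\nu\mapsto S(\nu)$ is Borel. Let $\pi$ be the law of $S(\nu)$.

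*Step 3: a local converse.* Fix such a tuple $\nu$ and a receiver $h$ with $S(\nu)\notin\mathcal G_h$. Then $R_T=I(h,S_T)+2\delta$ for some $T\in\mathcal T$ and $\delta>0$. Let $U$ be the neighborhood of $\nu_T$ from Lemma 3. We show that
$$\Pr\{\nu[V_T]\in U,\ s_h(W)\ge\eta\}\to0.\tag{12}$$

Otherwise, the set $\mathcal E$ of these messages has probability bounded away from zero for infinitely many $n$. If $T$ is full, regard $\mathcal E$ as a single class. If not, divide $\mathcal E$ into classes according to the values of $V_0$ and $(W_k)_{k\notin T}$, which include $W_0$. There are at most $e^{o(n)}\prod_{k\notin T}M_k$ classes.

Within a class, $x-V_T$ is constant, so Lemma 4 applies with $v=V_T$. Average it over the classes with weights proportional to their sizes. The average logarithm of the class size is $\log|\mathcal E|$ minus the entropy of the weights, and so is at least $nR_T-o(n)$. By concavity of $\log\det$,
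$$nR_T-o(n)\le L(A_hC^{1/2}),\qquad C=\mathbb E[V_TV_T^\dagger\mid\mathcal E].$$
Since $U$ is convex, $\mathbb E[\nu[V_T]\mid\mathcal E]\in U$. Lemma 3 bounds the right side by $n(R_T-\delta)$. This contradiction proves (12).

*Step 4: covering.* Take any compact set $\mathcal K$ of tuples with $S(\nu)\notin\bigcap_{h\in\mathcal F}\mathcal G_h$. Cover it by finitely many of the open sets $\{\nu':\nu'_T\in U\}$ from Step 3. By (12) and the portmanteau theorem, the left side of (10) is at most $1-\Lambda(\mathcal K)$. Inner regularity of $\Lambda$ gives (10).

If $M_0=1$, then $V_1,\dots,V_K$ are independent, and hence so are $S_1,\dots,S_K$. Also $R_0=0$. Replacing $S_0$ by zero preserves membership in each $\mathcal G_h$, because the full constraint then coincides with the one for $\{1,\dots,K\}$. ∎

We can now finish Corollary 1(a). Suppose that the errors vanish and (1) holds only on average. Fix $0<\tau<1/K$, and let sender $k$ send zero whenever its energy would exceed $nP_k/\tau$. This adds at most $Kτ$ to each error probability. Proposition 1, with powers $P_k/\tau$, gives $\pi(\mathcal G_h)\ge1-K\tau$. The mean $\bar S$ of $\pi$ obeys the original constraints (5), because expected total masses pass to the limit in Step 2. Concavity gives $(1-K\tau)R\in\mathcal R(h,\bar S)$ for all $h$. Let $\tau\to0$ and use the closedness of $\mathcal C(\mathcal H,0)$.

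### C. Achievability

We treat (a) and (b) together. The case $R=0$ is trivial. Otherwise, let $\rho$ be the least positive coordinate of $R$, fix $\delta\in(0,1)$, and put $\gamma=\delta\rho/6$. In case (b), set $S_k=0$ whenever $R_k=0$. This preserves (6).

*Step 1: finitely many shaping filters.* Choose disjoint Borel cells of small diameter in $\mathcal S$, indexed by $j=1,\dots,N$, with total $\pi$-mass at least $1-\delta$. Pick a point $S$ in each cell. Truncate the Fourier series of its square roots $S_k^{1/2}$, scale them down slightly, and delay them. This gives real filters $f_0^j,\dots,f_K^j$, supported on a fixed interval $[0,\ell]$, with
$$f_k^j=E_kf_k^j,\qquad\|E_kf_0^j\|^2+\|f_k^j\|^2<P_k\qquad(k\ge1).\tag{13}$$
In case (b), use product cells $j=(j_1,\dots,j_K)$ and make the choices coordinatewise. Then $f_k^j$ depends only on $j_k$, and we take $f_k^j=0$ whenever $R_k=0$, including $k=0$.

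By Lemma 1 and (3), these approximations can be made so fine that
$$\langle L(H[F_k^j]_{k\in T})\rangle\ge R_T-\gamma/2\qquad(T\in\mathcal T)$$
whenever $h\in\mathcal H$ and cell $j$ meets $\mathcal G_h$.

Let $B_T^j$ map sequences $(u_k)_{k\in T}$ of length $n-\ell$ to $\sum_{k\in T}f_k^j*u_k\in\mathbb R^{an}$. Then $\|B_T^j\|^2\le nP$, and $\|B_T^j\|_{\rm op}\le b$ for a constant $b$ independent of $n$. For the same pairs $(h,j)$, Lemma 2 gives
$$L(A_hB_T^j)\ge n(R_T-\gamma)\tag{14}$$
once $n$ exceeds a threshold that does not depend on $h$.

Call cell $j$ *good* for a matrix $A$ if $L(AB_T^j)\ge n(R_T-2\gamma)$ for all $T\in\mathcal T$. By (14) and Lemma 1, every cell meeting $\mathcal G_h$ is good for every $A$ within distance $\gamma\sqrt{n/P}$ of $A_h$ or of $\Gamma_h$.

*Step 2: the random code.* Call an index $k$ *active* if $R_k>0$. In case (a), call $0$ active as well. Put $M_k=n^5\lceil e^{n(1-\delta)R_k}\rceil$ for active $k$, and $M_k=1$ otherwise. For large $n$,
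$$\prod_{k\in T}M_k\le e^{n(R_T-5\gamma)}\qquad\text{whenever }R_T>0.\tag{15}$$

Divide each active message set into $n^5$ equal *groups*. A *block* is the set of message tuples obtained by choosing one group for each active index. Assign a cell to every block, so that each cell is used by a fraction of blocks at least its $\pi$-mass minus $o(1)$. In case (a), let the group of $W_0$ determine the cell. In case (b), let the group of $W_k$ determine $j_k$, which is possible because $\pi$ is a product measure.

Draw independent standard Gaussian sequences $u_0(w_0)$ and $u_k(w_0,w_k)$. For $w$ in a block with cell $j$, put
$$x(w)=\sum_{k=0}^Kf_k^j*u_k,\qquad\xi_T(w)=\sum_{k\notin T}f_k^j*u_k.$$
Sender $k$ can compute $E_kx(w)$. Collections of blocks that have no group in common use mutually independent signals.

*Step 3: a test for a list of channels.* A *list* $\mathcal L$ is a finite set of matrices with $an$ columns and a common number of rows. Let $p_A(y|x)$ be the density of $\mathcal N(Ax,I)$, and let $q_{A,j,T}(y|\xi)$ be that of
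$$\mathcal N\big(A\xi,\ I+AB_T^j(AB_T^j)^\dagger\big).$$
Let $Q_T$ be the average of $q_{A,j,T}$ over all $A\in\mathcal L$ and all cells $j$. A message $w$ *passes* if, for some $A'\in\mathcal L$,
$$p_{A'}(y|x(w))\ge e^{n(R_T-4\gamma)}Q_T(y|\xi_T(w))\quad\text{for all }T\in\mathcal T\text{ with }R_T>0.\tag{16}$$

Suppose that $w$ is sent through $A\in\mathcal L$ and that its cell $j$ is good for $A$. Over the code and the noise, $\log(p_A/q_{A,j,T})$ equals $L(AB_T^j)$ plus half the difference of two $\chi^2$ variables. Both have $\operatorname{rank}(AB_T^j)\le an$ degrees of freedom, since the components outside the range of $AB_T^j$ cancel. Apply a Chernoff bound to each. The logarithm is then at least $n(R_T-3\gamma)$, except with probability $2e^{-c'n}$, where $c'>0$ depends only on $a$ and $\gamma$. Also, $q_{A,j,T}\ge e^{-n\gamma}Q_T$ except with probability $e^{-n\gamma}$, by Markov's inequality. Outside these events, $w$ passes.

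Now consider $w'\ne w$. Let its *type* $T$ be the full set if $w_0'\ne w_0$, and the set of differing indices otherwise. Then $R_T>0$ and $\xi_T(w')=\xi_T(w)$. Given this vector and $x(w')$, the output has density $q_{A,j,T}\le N|\mathcal L|Q_T$. Under $Q_T$, the inequality in (16) has probability at most $e^{-n(R_T-4\gamma)}$ for each $A'$. By (15), some message of type $T$ passes with probability at most $N|\mathcal L|^2e^{-n\gamma}$.

For blocks $\beta,\beta'$, possibly equal, define $e_A(\beta,\beta')$ as follows. A uniform message of $\beta$ is sent through $A$, and $e_A(\beta,\beta')$ is the probability, given the code, that it fails or that another message of $\beta'$ passes. We have shown that there is $c>0$, depending only on $a$ and $\gamma$, such that
$$\mathbb E\,e_A(\beta,\beta')\le e^{-4cn}\tag{17}$$
for large $n$, whenever $|\mathcal L|\le e^{cn}$ and the cell of $\beta$ is good for $A$. The threshold on $n$ does not depend on the list.

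*Step 4: one code for many lists.* Fix any collection of at most $e^{n^3}$ lists, each of size at most $e^{cn}$. Call $(\beta,\beta')$ *bad* for a list if $e_A(\beta,\beta')>e^{-2cn}$ for some $A$ in the list for which the cell of $\beta$ is good. By (17), this event has probability at most $e^{-cn}$. It depends only on the signals of the two blocks.

For a given list, the probability that there are $n^4$ bad pairs, no two sharing a group, is therefore at most
$$\big(n^{10(K+1)}e^{-cn}\big)^{n^4}\le e^{-n^4}.$$
With probability tending to one, this happens for none of the lists.

For each list, choose a maximal collection of bad pairs with no shared groups, and let its decoder ignore every group occurring in them. This deletes a fraction $O(1/n)$ of the blocks. By maximality, no pair of surviving blocks is bad. The decoder outputs the passing message in the surviving blocks if it is unique. For every $A$ in the list and every surviving block whose cell is good for $A$, the average error on that block is at most
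$$n^{5(K+1)}e^{-2cn}\le e^{-cn}.\tag{18}$$
Deletion changes only the decoder, so all lists share the same encoders.

We need two further properties of the code. First, $\|E_kx(w)\|^2$ has variance $O(n)$. By (13) and Chebyshev's inequality, the expected fraction of messages violating (1) is $o(1)$. Second, let $\bar C$ be the average of $x(w)x(w)^\dagger$ over all messages. Then $\mathbb E\bar C\preceq b^2I$. Only a fraction $O(n^{-5})$ of message pairs share a group, and $\mathbb E\|x(w)\|^4=O(n^2)$. Hence $\mathbb E\|\bar C-\mathbb E\bar C\|^2=O(n^{-3})$.

We can thus fix a realization for which (18) holds for all lists, a fraction $o(1)$ of the messages violate (1), and
$$\|\bar C\|_{\rm op}\le b^2+1.\tag{19}$$
A sender whose signal violates (1) transmits zero instead. We count those messages as errors and leave the decoders unchanged.

*Step 5: all receivers.* The matrices $\Gamma_h$ lie in a ball of radius $\kappa\sqrt n$ in dimension $a^2n^2$. This ball has a $1/n$-net of size at most $(1+2\kappa n^{3/2})^{a^2n^2}=e^{o(n^3)}$. Apply Step 4 with each net point as a list of size one. Receiver $h$ uses the decoder of a net point $A$ nearest to $\Gamma_h$.

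By (6) and Steps 1 and 2, a fraction at least $1-\varepsilon(h)-\delta-o(1)$ of the blocks have cells that are good for $A$. For every codeword obeying (1), $\|(\Gamma_h-A)x\|\le\sqrt{P/n}$, so the two output laws differ by $o(1)$ in total variation. Now (18) gives
$$e_n(h)\le\varepsilon(h)+\delta+o(1)$$
uniformly in $h$, at rates at least $(1-\delta)R$. Letting $\delta$ decrease to zero sufficiently slowly proves (4). ∎

## V. PROOF OF THEOREM 2

Use the construction of Section IV-C with fixed $\delta$. Its constants $b$ and $c$ do not depend on the lists, so we may choose $\eta>0$ with
$$\eta\le\gamma/\sqrt P,\qquad4(b^2+1)\eta^2/c\le\delta.$$
Take a single list, consisting of the operators $A_g$ for $g$ in an $\eta$-net of $\mathcal H_n$. Its size is $e^{o(n)}\le e^{cn}$. Regard these operators as matrices with values in the finite-dimensional span of their ranges. The decoder projects $y$ onto that span and proceeds as in Step 4.

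Fix $h\in\mathcal H_n$ and a net point $g$ with $\|h-g\|\le\eta$. Every cell meeting $\mathcal G_h$ is good for $A_g$. Consider the surviving blocks with such cells. By (18), all but a fraction $e^{-cn/2}$ of their messages have error probability at most $e^{-cn/2}$ under $g$.

Replacing $g$ by $h$ shifts the mean of the projected output by a vector $v(w)$. By (19), the average of $\|v(w)\|^2$ is at most $(b^2+1)n\eta^2$. Hence $\|v(w)\|^2\le cn/4$ for all but a fraction $\delta$ of the messages.

For any event $\mathcal D$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives
$$\Pr\nolimits_h(\mathcal D\mid w)\le\big(\Pr\nolimits_g(\mathcal D\mid w)\,e^{\|v(w)\|^2}\big)^{1/2}.$$
A message satisfying both bounds and (1) therefore has error probability at most $e^{-cn/8}$ under $h$. It follows that $e_n(h)\le\varepsilon(h)+2\delta+o(1)$ uniformly on $\mathcal H_n$. Letting $\delta$ decrease to zero sufficiently slowly completes the proof. ∎
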